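# Sufficiency and Subgraph Counts for Exchangeable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative models for networks assign probabilities through the counts of a few small subgraphs. To be fitted on a sampled subnetwork, such a model should also be consistent across graph sizes. Exponential random graph models rarely are, and Shalizi and Rinaldo (2013) asked whether this obstruction requires the exponential form. We answer the question for subgraph counts with a de Finetti theorem. Suppose that, under an exchangeable law, the probability of an $n$-vertex graph is an arbitrary function of $n$ and of its counts of subgraphs with at most $k$ vertices. Then the law is a mixture of Erdős–Rényi graphs and of a part that omits a fixed finite graph. This remains true if the counts determine probabilities only up to a factor $e^{o(n^2)}$. For laws that almost surely contain every finite graph, we obtain a sharp dichotomy. Either the edge count alone determines the likelihood, or for every $k$ there are graphs with identical counts whose likelihoods differ by a factor $e^{\Omega(n^2)}$.

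## 1 Introduction

Counts of edges, triangles, stars and other small subgraphs are standard features in learning from networks. They are the statistics of classical exponential random graph models (ERGMs) [1] and of quantifier-free Markov logic networks [2]. These models are usually trained on part of a network and then applied to the whole. This presupposes *projectivity*: the model for a small graph must be the marginal of the model for a larger one.

Shalizi and Rinaldo [3] showed that most popular ERGMs are not projective. Their proof uses the exponential form of the likelihood. They ask whether that form is needed, or whether finitely many sufficient statistics already cause the problem [3, Section 3.2]. The answer decides whether the models can be repaired. One could keep the features and use size-dependent weights, hard constraints, a prior over the weights, or a neural network in place of the linear energy.

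We treat all of these modifications together by letting the likelihood be any function of the counts. Our contributions are:

- We prove a de Finetti theorem for subgraph counts (Theorem 3.4). If counts of order $k$ determine the likelihood of an exchangeable graph, then almost every ergodic component is Erdős–Rényi or omits a graph $H_k$ that depends only on $k$. No smoothness, positivity or parametric assumption is made.
- We classify the laws that almost surely contain every finite graph and are determined by finitely many counts. They are exactly the Erdős–Rényi mixtures. For every other such law, each finite list of counts leaves a log-likelihood uncertainty of order at least $n^2$, and this order is optimal (Corollary 3.8).
- We prove a completion theorem, which turns an approximate relation between subgraph densities into exact equality of subgraph counts (Theorem 3.3). It allows us to work with arbitrary functions of the counts.

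## 2 Related Work

**Projective models.** Shalizi and Rinaldo [3] characterize projective exponential families by a separability condition on their statistics. Jaeger and Schulte [4] give projective fragments of relational languages. They also define the class studied here, models "determined by $k$-count statistics" [4, Definition 6.5], without classifying its projective members. Malhotra and Serafini [5] analyze two-variable Markov logic networks, and Weitkämper [6] treats probabilistic logic programs. Each of these characterizations relies on a particular form of the model.

**Summarizing statistics.** Finding all exchangeable laws whose probabilities depend on a given statistic is a classical program [7]. For the edge count, de Finetti's theorem gives the Erdős–Rényi mixtures. Row and column sums of a binary matrix lead to Rasch models [8], and degree sequences lead to the marginal beta models of [9]. Our theorem covers every finite list of subgraph counts.

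**Graph limits.** Erdős, Lovász and Spencer [10] used disjoint unions and blow-ups to show that the densities of connected graphs vary independently. Lemma 3.1 is a version of their result, and Theorem 3.3 uses the same operations to reach exact integer targets. Proposition 3.2 is a change-of-measure bound of the kind used in graph large deviations [11]. Lovász and Sós [12] showed that finitely many densities *identify* a stochastic block model. Our result shows that the corresponding counts nevertheless fail to determine its likelihood, whenever its edge probabilities lie in $(0,1)$ and are not all equal.

## 3 Theory

After fixing notation (Section 3.1), we show how to match subgraph counts exactly (Section 3.2). We then use this to prove the main theorem (Section 3.3) and apply it to network models (Section 3.4).

### 3.1 Preliminaries

Graphs are simple and undirected. A graph $F$ has $|F|$ vertices and $e(F)$ edges, and we put $N_n=\binom n2$. The *blow-up* $F[a]$ replaces each vertex by $a$ nonadjacent copies.

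**Exchangeable graphs.** A projective family of label-invariant distributions is the same as the law $P$ of an exchangeable infinite graph. We write $P(G)$ for the probability that the first $|G|$ vertices induce $G$.

By the Aldous–Hoover theorem [13], there is a jointly measurable family of symmetric functions $W_z:[0,1]^2\to[0,1]$ that generates $P$ as follows. Draw $z,u_1,u_2,\dots$ independently and uniformly from $[0,1]$. Then include each edge $ij$ independently with probability $W_z(u_i,u_j)$. A constant $W_z$ gives an Erdős–Rényi graph. We say that $W_z$ *omits* $H$ if, given $z$, an induced copy of $H$ has probability zero.

**Subgraph counts.** Fix $k\ge2$. Let $\mathcal F$ be the set of connected graphs with $2,\dots,k$ vertices, up to isomorphism, and let $d=|\mathcal F|$. Let $\mathcal F_+=\mathcal F\cup\{\bullet\}$, where $\bullet$ is a single vertex. Define the vector of homomorphism counts
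$$v(G)=(\hom(F,G))_{F\in\mathcal F_+}.$$
Homomorphism counts multiply over the components of $F$. By Möbius inversion, $v(G)=v(G')$ therefore holds exactly when $G$ and $G'$ have the same counts of all subgraphs with at most $k$ vertices, induced or not [14, Section 5.2]. We call these the *counts of order $k$*.

The *likelihood defect* $\Delta_k(n)\in[0,\infty]$ is
$$\Delta_k(n)=\inf\{\Delta\ge0:\ P(G)\le e^{\Delta}P(G')\text{ whenever }|G|=n\text{ and }v(G)=v(G')\}.$$
The counts *summarize* $P$ if $\Delta_k(n)=0$ for all $n$. We will only need the weaker condition
$$\liminf_{n\to\infty}\Delta_k(n)/n^2=0.\tag{1}$$

**Densities and block models.** An *array of size $m$* is a symmetric $m\times m$ matrix with entries in $[0,1]$ and zero diagonal. Graphs are identified with their adjacency matrices. A *block model* $U=(\alpha,B)$ consists of a positive probability vector $\alpha\in\mathbb R^q$ and a symmetric matrix $B\in(0,1)^{q\times q}$. Its density vector $t(U)\in[0,1]^d$ has coordinates
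$$t_F(U)=\sum_{\phi:V(F)\to[q]}\ \prod_{x\in V(F)}\alpha_{\phi(x)}\prod_{xy\in E(F)}B_{\phi(x)\phi(y)},\qquad F\in\mathcal F.$$
The same formula with uniform weights defines $t(X)$ for an array $X$. In particular, $t_F(G)=\hom(F,G)/|G|^{|F|}$.

We call $U$ *nonsingular* if the derivative of $B\mapsto t(\alpha,B)$ is onto $\mathbb R^d$. Let $\mathcal O$ be the set of density vectors of nonsingular block models.

**Lemma 3.1 (Independence of densities).**

(i) *The square matrix $(\hom(F,F'))$ is invertible, whether it is indexed by $\mathcal F$ or by $\mathcal F_+$.*

(ii) *The set $\mathcal O$ is open, and its closure contains $t(X)$ for every sufficiently large array $X$.*

The proof is in Appendix A.

**Maximal likelihood.** Put $\ell(w,x)=x\log w+(1-x)\log(1-w)$, with $0\log0=0$, and let $h$ be the binary entropy. Then $\ell(w,x)\le-h(x)$, with equality at $w=x$. For arrays of size $m$, let
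$$\ell(M,X)=\frac1{N_m}\sum_{i<j}\ell(M_{ij},X_{ij}).$$
Let $\mathcal M_m$ be the support of the law of the random array $M_{ij}=W_z(u_i,u_j)$, $i\ne j$. For $|G|=m$,
$$P(G)=\mathbb E\,e^{N_m\ell(M,G)}.\tag{2}$$

The best asymptotic fit at the density vector $s\in[0,1]^d$ is
$$\Psi(s)=\lim_{\varepsilon\downarrow0}\ \sup\{\ell(M,X):\ m\ge1/\varepsilon,\ M\in\mathcal M_m,\ |t(X)-s|<\varepsilon\}.$$
The function $\Psi$ is upper semicontinuous and takes values in $[-\infty,0]$. Although it maximizes over the latent variables where (2) averages, the averaged probabilities reach the same level.

**Proposition 3.2 (Fits give likely graphs).** *If $\Psi(s)>-\infty$, there are graphs $G_n$ with $|G_n|=n$ and $t(G_n)\to s$ such that*
$$\liminf_{n\to\infty}N_n^{-1}\log P(G_n)\ge\Psi(s).$$

This holds for every exchangeable law. We prove it in Appendix B.

### 3.2 Matching subgraph counts exactly

Condition (1) only compares graphs whose integer counts agree exactly. The next theorem supplies many such pairs.

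**Theorem 3.3 (Exact completion).** *Let $s\in[0,1]^d$. For small $\varepsilon>0$ there are $\gamma_\varepsilon\in(0,1)$ and $s^\varepsilon\in\mathbb R^d$, with $\gamma_\varepsilon\to1$ and $s^\varepsilon\to s$ as $\varepsilon\to0$, that have the following property. Suppose that, along some sequence $n\to\infty$,*
$$|G_n|=n,\quad t(G_n)\to s,\qquad |G_n'|=\lfloor\gamma_\varepsilon n\rfloor,\quad t(G_n')\to s^\varepsilon.$$
*Then for all large $n$ in this sequence there is a graph $D_n$ with $v(G_n'\sqcup D_n)=v(G_n)$.*

The proof is in Appendix C. Since $G_n$ is left unchanged, projectivity gives
$$P(G_n')\ \ge\ P(G_n'\sqcup D_n)\ \ge\ e^{-\Delta_k(n)}P(G_n).\tag{3}$$
One likely graph therefore makes *every* graph with suitable nearby densities likely. We never need to estimate the probability of $D_n$, which is why no positivity assumption is required.

### 3.3 Summarization forces constant edge probabilities

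We can now state the main result.

**Theorem 3.4 (De Finetti theorem for subgraph counts).** *For every $k\ge2$ there is a finite graph $H_k$ with the following property. If an exchangeable law $P$ satisfies (1), then for almost every $z$, either $W_z$ is constant almost everywhere or $W_z$ omits $H_k$.*

*In other words, $P$ is a mixture of Erdős–Rényi laws and of a law under which $H_k$ almost surely never occurs as an induced subgraph.*

The proof, completed in Appendix F, rests on two propositions. The definition of $\Psi$ allows $M$ to overfit the individual edges of a graph. The first proposition shows that under (1) the same value is reached on arrays close to a prescribed block model. Given a partition of $[m]$ into $q$ classes, write $B_e$ for the entry of $B$ indexed by the classes of the two vertices in the pair $e$.

**Proposition 3.5 (No gain from overfitting).** *Assume (1). Let $U=(\alpha,B)$ be nonsingular, put $s=t(U)$, and suppose $\Psi(s)>-\infty$. Along some sequence $m\to\infty$, there are partitions of $[m]$ with proportions tending to $\alpha$, arrays $M\in\mathcal M_m$ and arrays $Y$ such that*
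$$N_m^{-1}\sum_e|Y_e-B_e|\to0,\qquad \ell(M,Y)\to\Psi(s).$$

Because the entries of $B$ lie in $(0,1)$, we can perturb almost all entries of $Y$ in both directions. At suitable points $s$, this forces the log-odds of $M$ to be polynomials in the block model. Normalization then makes a positive combination of terms $\log(1+e^{\text{polynomial}})$ equal to a polynomial, so the log-odds must be constant. This leads to the second proposition.

**Proposition 3.6 (Entropy bound).** *Assume (1). Then $\Psi(s)\le-h(s_{\mathrm{edge}})$ for all $s\in\mathcal O$, where $s_{\mathrm{edge}}$ is the edge density coordinate.*

The two propositions are proved in Appendices D and E. The bound is the best fit that an Erdős–Rényi graph can achieve. A nonconstant $W_z$ fits its own samples strictly better. If it does not omit $H_k$, a small perturbation moves its densities into $\mathcal O$, which gives a contradiction.

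### 3.4 Consequences for network models

The second alternative in Theorem 3.4 disappears under a weak nondegeneracy condition.

**Assumption 3.7 (Universality).** Almost surely, the infinite graph contains every finite graph as an induced subgraph.

This holds whenever $0<W_z(x,y)<1$ almost everywhere. Indeed, given $z$, disjoint vertex sets of the right size induce any given graph independently and with the same positive probability. The assumption thus covers stochastic block models with entries in $(0,1)$, logistic and probit latent-variable models, and all mixtures of these.

**Corollary 3.8 (Dichotomy).** *Under Assumption 3.7, exactly one of the following holds.*

(i) *$P$ is a mixture of Erdős–Rényi laws, and the edge count summarizes $P$.*

(ii) *For every $k\ge2$ there is $c_k>0$ with $\Delta_k(n)\ge c_kn^2$ for all large $n$.*

*In case (ii), if $\delta\le W_z\le1-\delta$ for some $\delta>0$, then $\Delta_k(n)=\Theta(n^2)$.*

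*Proof.* If (ii) fails, then (1) holds for some $k$. By universality, almost no $W_z$ omits $H_k$. Theorem 3.4 therefore gives
$$P(G)=\int p^{e(G)}(1-p)^{N_{|G|}-e(G)}\,d\pi(p)$$
for some probability measure $\pi$, which is (i). Conversely, (i) gives $\Delta_k\equiv0$. The last claim follows from $\delta^{N_n}\le P(G)\le1$. ∎

The result also applies to sufficiency in the statistical sense.

**Corollary 3.9 (Sufficiency).** *Let $\{P_\theta\}$ be any family of exchangeable laws that satisfy Assumption 3.7, and suppose it contains an Erdős–Rényi law. If the counts of some fixed order are sufficient for $\theta$ at infinitely many sizes $n$, then every $P_\theta$ is an Erdős–Rényi mixture. The edge count alone is then sufficient at every size.*

*Proof.* At these sizes, the conditional law of $G$ given $v(G)$ does not depend on $\theta$. The Erdős–Rényi member has full support, and under it this conditional law is uniform. Hence $\Delta_k(n)=0$ for every $P_\theta$ at infinitely many $n$. Apply Corollary 3.8. ∎

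**Example 3.10 (Nonlinear energies).** Let $P_n(G)\propto\exp(n^2f_n(t(G)))$, where the $f_n$ have a common Lipschitz constant. They may be, for instance, neural networks trained separately for each size. Flipping an edge changes $t(G)$ by $O(n^{-2})$. Hence the probability of each edge given all other pairs lies in a fixed interval $[\delta,1-\delta]$.

Suppose the family is projective. Then each of a sequence of disjoint $|H|$-sets induces $H$ with conditional probability at least $\delta^{N_{|H|}}$, so Assumption 3.7 holds. By Corollary 3.8 the model is an Erdős–Rényi mixture. In particular, its limiting triangle density is almost surely the cube of its limiting edge density.

**Example 3.11 (Both restrictions are needed).** Take any exchangeable law on complete bipartite graphs, allowing one side to be empty. A graph has this form exactly when every triple spans zero or two edges. Its numbers of vertices and edges then determine it up to isomorphism. So counts of order three summarize the law, and the second alternative of Theorem 3.4 does occur.

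Next, let $W(x,y)$ have log-odds $\beta(x)+\beta(y)$ with $\beta$ nonconstant. This law is universal and is summarized by the degree sequence [8, 9], hence by the star counts of all orders. So the order of the counts must be bounded.

## 4 Conclusion and limitations

We showed that the conflict between subgraph statistics and projectivity does not depend on the exponential form. Among universal exchangeable graphs, any finite list of counts yields only the models already given by the edge count. This remains true when the counts need only determine the likelihood within a factor $e^{o(n^2)}$.

Our results have several limits. We do not classify the summarized laws that omit $H_k$. The defect $\Delta_k$ is a worst case over graphs, and the constants $c_k$ are not explicit. Corollary 3.9 needs an Erdős–Rényi member to fix the base measure. Finally, we treat only simple undirected graphs and subgraph counts. Some restriction on the statistics is unavoidable, since a single real number can encode an entire isomorphism class.

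## References

[1] O. Frank and D. Strauss. Markov graphs. *Journal of the American Statistical Association*, 1986.

[2] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 2006.

[3] C. R. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. *Annals of Statistics* 41(2):508–535, 2013.

[4] M. Jaeger and O. Schulte. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564, 2018.

[5] S. Malhotra and L. Serafini. On projectivity in Markov logic networks. *ECML PKDD*, 2022.

[6] F. Weitkämper. The generalised distribution semantics and projective families of distributions. arXiv:2211.06751, 2022.

[7] P. Diaconis and D. Freedman. Partial exchangeability and sufficiency. In *Statistics: Applications and New Directions*, 1984.

[8] S. Lauritzen. Exchangeable Rasch matrices. *Rendiconti di Matematica*, 2008.

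[9] S. Lauritzen, A. Rinaldo and K. Sadeghi. Random networks, graphical models and exchangeability. *Journal of the Royal Statistical Society B*, 2018.

[10] P. Erdős, L. Lovász and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.

[11] S. Chatterjee and S. R. S. Varadhan. The large deviation principle for the Erdős–Rényi random graph. *European Journal of Combinatorics*, 2011.

[12] L. Lovász and V. T. Sós. Generalized quasirandom graphs. *Journal of Combinatorial Theory B*, 2008.

[13] P. Diaconis and S. Janson. Graph limits and exchangeable random graphs. *Rendiconti di Matematica*, 2008.

[14] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[15] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 1992.

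## A Proof of Lemma 3.1

**(i)** Factoring a homomorphism through its image gives
$$\hom(F,F')=\sum_{F''}\frac{\operatorname{surj}(F,F'')\operatorname{inj}(F'',F')}{\operatorname{aut}(F'')},$$
where $\operatorname{surj}$ counts homomorphisms that are onto both vertices and edges. Both $\mathcal F$ and $\mathcal F_+$ are closed under taking images. Order the graphs by $|F|+e(F)$. The matrices $\operatorname{surj}$ and $\operatorname{inj}$ are then triangular with positive diagonals.

**(ii)** Openness follows from the submersion theorem. Let $X$ have size $m\ge\sum_{F\in\mathcal F}|F|$. Take $\alpha$ uniform, and take $B$ close to $X$ with all entries in $(0,1)$. Place the graphs $F'\in\mathcal F$ on disjoint subsets of $[m]$. Let $E_{F'}$ be their adjacency matrices and put $E=\sum_{F'}E_{F'}$.

The derivative of $t_F$ at $B+\tau E$ in the direction $E_{F'}$ is a polynomial in $\tau$ of degree at most $e(F)-1$. Since $F$ is connected, its coefficient of $\tau^{e(F)-1}$ is $m^{-|F|}e(F)\hom(F,F')$. By (i), the determinant of these derivatives is a nonzero polynomial in $\tau$. Hence $(\alpha,B+\tau E)$ is nonsingular for all small $\tau\ne0$. ∎

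## B Proof of Proposition 3.2

Here and below we use the telescoping bound
$$|t(X)-t(Y)|\le C\,N_m^{-1}\sum_e|X_e-Y_e|,\tag{4}$$
where $C$ depends only on $k$.

**Step 1: Localizing the latent variables.** Fix $M\in\mathcal M_m$, an array $X$ with $\ell(M,X)>-\infty$, and $\eta\in(0,1/2)$. Choose $\rho>0$ such that, for all $i<j$ and $w\in[0,1]$,
$$|w-M_{ij}|<\rho\ \Longrightarrow\ \ell(w,X_{ij})\ge\ell(M_{ij},X_{ij})-\eta.$$
By the definition of the support, the set
$$\{(z,u_1,\dots,u_m):\ |W_z(u_i,u_j)-M_{ij}|<\rho\text{ for all }i<j\}$$
has positive measure. By the Lebesgue density theorem, it fills at least a fraction $1-\eta$ of some cube $I_0\times\dots\times I_m$.

Split $[n]$ into $m$ classes whose sizes differ by at most one. Draw $z$ uniformly from $I_0$. Independently, draw the latent variable of each vertex in class $i$ uniformly from $I_i$. Call a pair between classes $i\ne j$ *good* if its value of $W_z$ is within $\rho$ of $M_{ij}$. Each such pair is good with probability at least $1-\eta$.

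Given the latent variables, generate a graph $G$ with independent edges. Use probability $X_{ij}$ on good pairs and the value of $W_z$ on all other pairs. Let $Q$ be the law of $G$.

**Step 2: Densities.** We can couple $G$ with the block graph that has edge probabilities $X_{ij}$ so that the two agree on good pairs. The densities of the block graph converge in probability to $t(X)$. At most a fraction $1/m$ of all pairs lie within classes, so (4) gives
$$\limsup_n\mathbb E_Q|t(G)-t(X)|\le C(\eta+1/m).$$

**Step 3: Likelihood.** We have $\mathbb E_Q[-\log P(G)]=\mathrm{KL}(Q\|P)+H(Q)$, where $H$ denotes entropy. Bound the divergence by that of the joint laws including the latent variables. Bound the entropy by the sum of the entropies of the individual pairs.

The latent variables contribute $O(n)$. A pair within a class contributes at most $\log2$. A pair between classes $i$ and $j$ contributes at most $-h(X_{ij})-\ell(M_{ij},X_{ij})+\eta$ to the divergence. Its edge probability under $Q$ is within $\eta$ of $X_{ij}$, so it contributes at most $h(X_{ij})+h(\eta)$ to the entropy. Since $-\ell\ge0$, summing gives
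$$\limsup_nN_n^{-1}\mathbb E_Q[-\log P(G)]\le-\ell(M,X)+\eta+h(\eta)+1/m.$$

**Step 4: Selection.** Take a sequence of pairs $(M,X)$ with $m\to\infty$, $t(X)\to s$ and $\ell(M,X)\to\Psi(s)$, and let $\eta\to0$. Move along this sequence slowly as $n$ grows. We obtain random graphs with $t(G)\to s$ in probability and
$$\limsup_nN_n^{-1}\mathbb E[-\log P(G)]\le-\Psi(s).$$
Condition on an event of probability $1-o(1)$ on which $t(G)\to s$ uniformly. Since $-\log P(G)\ge0$, its expectation grows by at most a factor $1+o(1)$. Let $G_n$ minimize $-\log P$ on this event. ∎

## C Proof of Theorem 3.3

Let $S_a$ be the linear map on $\mathbb R^{\mathcal F_+}$ that multiplies coordinate $F$ by $a^{|F|}$. Since the members of $\mathcal F_+$ are connected,
$$v(G\sqcup G')=v(G)+v(G'),\qquad v(G[a])=S_av(G).$$
Thus $\Lambda=\{v(G)-v(G')\}$ is a subgroup of $\mathbb Z^{\mathcal F_+}$.

By Lemma 3.1(i), the vectors $v(F)$, $F\in\mathcal F_+$, form a basis of $\mathbb R^{\mathcal F_+}$. Let $\|\cdot\|$ be the maximum norm in this basis. Fix an integer $A\ge1+\max_{1\le a\le3}\|S_a\|$.

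**Step 1: A multiscale expansion.** For an integer $m\ge1$, put $m_j=\lfloor m/2^j\rfloor$ and $J=\lfloor\log_2m\rfloor$. Then $m_J=1$ and $m_{j-1}/m_j\le3$ for $1\le j\le J$.

Let $y=y_0\in\Lambda$ satisfy $\|S_{1/m}y\|\le1$. Suppose inductively that $\|S_{1/m_{j-1}}y_{j-1}\|\le1$. Then $\|S_{1/m_j}y_{j-1}\|\le A-1$. Round the basis coordinates of $S_{1/m_j}y_{j-1}$ to integers $a_{j,F}\in[-A,A]$, and set
$$y_j=y_{j-1}-\sum_{F\in\mathcal F_+}a_{j,F}\,v(F[m_j]).$$
Then $y_j\in\Lambda$ and $\|S_{1/m_j}y_j\|\le1$. The last remainder $y_J$ lies in the finite set $\Lambda_0=\{x\in\Lambda:\|x\|\le1\}$.

**Step 2: Removing negative coefficients.** Write each element of $\Lambda_0$ as $v(D')-v(D'')$. Let $D_*$ be the disjoint union of these finitely many graphs $D''$. Then $v(D_*)+x$ is the count vector of a graph for every $x\in\Lambda_0$.

Let $R_m$ be the disjoint union of $D_*$ and of $A$ copies of every $F[m_j]$ with $F\in\mathcal F_+$ and $1\le j\le J$. For $y$ as in Step 1,
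$$v(R_m)+y=\big(v(D_*)+y_J\big)+\sum_{j,F}(A+a_{j,F})\,v(F[m_j]).$$
All coefficients are nonnegative integers, so this is the count vector of a graph. By dominated convergence, as $m\to\infty$,
$$S_{1/m}v(R_m)\to r:=A\sum_{j\ge1}\sum_{F\in\mathcal F_+}S_{2^{-j}}v(F).$$

**Step 3: Completion.** Note that $r_\bullet>0$, and define
$$\gamma_\varepsilon=1-\varepsilon r_\bullet,\qquad s^\varepsilon_F=\frac{s_F-\varepsilon^{|F|}r_F}{\gamma_\varepsilon^{|F|}}.$$
For $m=\lfloor\varepsilon n\rfloor$, the hypotheses give $S_{1/m}(v(G_n)-v(G_n'))\to r$. So for large $n$, the vector $y=v(G_n)-v(G_n')-v(R_m)\in\Lambda$ satisfies $\|S_{1/m}y\|\le1$. Step 2 provides a graph $D_n$ with $v(D_n)=v(G_n)-v(G_n')$. ∎

## D Proof of Proposition 3.5

**Step 1: Samples from the block model are likely under $P$.** Take $G_n$ from Proposition 3.2, and restrict $n$ to a sequence on which $\Delta_k(n)=o(n^2)$. Since $U$ is nonsingular, for small $\varepsilon$ there are matrices $B^\varepsilon$ with $t(\alpha,B^\varepsilon)=s^\varepsilon$ and $B^\varepsilon\to B$.

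Fix $\varepsilon$ and put $m=\lfloor\gamma_\varepsilon n\rfloor$. Partition $[m]$ in proportions tending to $\alpha$. Let $\mu$ be the law of the graph with independent edges of probabilities $B_e^\varepsilon$. Under $\mu$, we have $t(G)\to s^\varepsilon$ in probability. Hence there are sets $\mathcal A$ of graphs with $\mu(\mathcal A)\ge1/2$ on which this convergence is uniform. Applying Theorem 3.3 and (3) to the member of $\mathcal A$ that minimizes $P$ gives
$$\min_{G\in\mathcal A}N_m^{-1}\log P(G)\ge\gamma_\varepsilon^{-2}\Psi(s)-o(1).$$

Now let $\varepsilon\to0$, choosing one sufficiently large $n$ for each $\varepsilon$, and write $N=N_m$. Along the resulting sequence, $t(G)\to s$ uniformly on $\mathcal A$. There are numbers $\zeta\to0$ with $N\zeta\ge1$ such that
$$\sum_{G\in\mathcal A}\mu(G)P(G)\ge e^{N(\Psi(s)-\zeta)}.\tag{5}$$
By the definition of $\Psi$, we may enlarge $\zeta$ so that also $\ell(M,G)\le\Psi(s)+\zeta$ for all $M\in\mathcal M_m$ and $G\in\mathcal A$.

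**Step 2: One array fits many samples.** By (2), some $M\in\mathcal M_m$ satisfies (5) with $e^{N\ell(M,G)}$ in place of $P(G)$. Let
$$\mathcal B=\{G\in\mathcal A:\ \ell(M,G)\ge\Psi(s)-2\zeta\}.$$
Splitting the sum over $\mathcal B$ and its complement gives
$$e^{-N\zeta}\le\mu(\mathcal B)e^{N\zeta}+e^{-2N\zeta}.$$
Hence $\mu(\mathcal B)\ge\frac12e^{-2N\zeta}$.

**Step 3: Averaging.** Let $Y$ be the mean adjacency matrix under $\mu(\cdot\mid\mathcal B)$. Since $\ell(M,\cdot)$ is affine, $\ell(M,Y)\ge\Psi(s)-2\zeta$. Divergence from a product measure dominates the sum of the marginal divergences, so Pinsker's inequality gives
$$2\sum_e(Y_e-B_e^\varepsilon)^2\le\mathrm{KL}\big(\mu(\cdot\mid\mathcal B)\,\|\,\mu\big)=-\log\mu(\mathcal B)=o(N).$$
Thus $N^{-1}\sum_e|Y_e-B_e|\to0$. By (4), $t(Y)\to s$. The definition of $\Psi$ now gives $\limsup\ell(M,Y)\le\Psi(s)$, which completes the proof. ∎

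## E Proof of Proposition 3.6

Write $\operatorname{sp}(x)=\log(1+e^x)$, and let $\sigma=\operatorname{sp}'$ be the logistic function. Then $\ell(\sigma(x),y)=xy-\operatorname{sp}(x)$, which is $1$-Lipschitz in $x$.

**Lemma E.1.** *Let $p_1,\dots,p_q$ be real polynomials in several variables and let $\alpha_b>0$. If $\sum_b\alpha_b\operatorname{sp}(p_b)$ equals a polynomial on a nonempty open set, then every $p_b$ is constant.*

*Proof.* By analyticity the identity holds everywhere. Suppose some $p_b$ is nonconstant. Restrict to a line on which it is nonconstant, with parameter $\tau$. We have $\operatorname{sp}(p)=\max(p,0)+\log(1+e^{-|p|})$, and $\max(p_b(\tau),0)$ is a polynomial for large $\tau$. Therefore
$$\sum_{b:\ p_b\text{ nonconstant on the line}}\alpha_b\log\big(1+e^{-|p_b(\tau)|}\big)$$
is a polynomial for large $\tau$. It is strictly positive and tends to zero, which is impossible. ∎

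We now prove the proposition.

**Step 1: Touching $\Psi$ from above.** We use the quadratic penalization familiar from viscosity solutions [15]. Let $s^0\in\mathcal O$. We may assume $\Psi(s^0)>-\infty$. For $\lambda>0$, let $s$ maximize the upper semicontinuous function $\Psi(\cdot)-\lambda|\cdot-s^0|^2$ on $[0,1]^d$. Then
$$\Psi(s)\ge\Psi(s^0),\qquad\lambda|s-s^0|^2\le-\Psi(s^0).$$
So $s\to s^0$ as $\lambda\to\infty$, and $s\in\mathcal O$ for large $\lambda$. It suffices to prove $\Psi(s)\le-h(s_{\mathrm{edge}})$ for each such $\lambda$.

Fix $\lambda$ and put $c=2\lambda(s-s^0)$. Maximality gives
$$\Psi(s')\le\Psi(s)+\langle c,s'-s\rangle+\lambda|s'-s|^2\qquad\text{for all }s'.$$
Consequently, uniformly over $M\in\mathcal M_m$ and arrays $X$ as $m\to\infty$,
$$\ell(M,X)\le\Psi(s)+\langle c,t(X)-s\rangle+\lambda|t(X)-s|^2+o(1).\tag{6}$$
Indeed, a sequence violating (6) by a fixed amount would have a subsequence with $t(X)\to s'$, contradicting the bound on $\Psi(s')$.

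**Step 2: An identity for all nonsingular models with densities $s$.** For a block model $U=(\alpha,B)$, define the gradient of $\langle c,t\rangle$ by
$$L_{ab}(U)=\sum_{F\in\mathcal F}\frac{c_F}{2}\sum_{(x,y)}\ \sum_{\phi:\,\phi(x)=a,\ \phi(y)=b}\ \prod_{w\ne x,y}\alpha_{\phi(w)}\prod_{ww'\in E(F)\setminus\{xy\}}B_{\phi(w)\phi(w')}.\tag{7}$$
Here $(x,y)$ runs over ordered pairs of adjacent vertices of $F$. The matrix $L(U)$ is symmetric and polynomial in $(\alpha,B)$, and
$$\sum_{a,b}\alpha_a\alpha_bL_{ab}(U)B_{ab}=\sum_Fc_F\,e(F)\,t_F(U).\tag{8}$$

We claim that every nonsingular $U$ with $t(U)=s$ satisfies
$$\Psi(s)=\sum_{a,b}\alpha_a\alpha_b\,\ell\big(\sigma(L_{ab}(U)),B_{ab}\big).\tag{9}$$

Take $M$ and $Y$ from Proposition 3.5. Write $N=N_m$, and define $L_e$ in the same way as $B_e$. There is a set $\mathcal E$ of $o(N)$ pairs outside which $Y_e-B_e\to0$ uniformly. Outside $\mathcal E$, we therefore eventually have $Y_e\in[\delta,1-\delta]$ for a fixed $\delta>0$. On these pairs $0<M_e<1$, because $\ell(M,Y)$ is finite.

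Let $\xi_e=\operatorname{sign}(\sigma^{-1}(M_e)-L_e)$ outside $\mathcal E$, and let $\xi_e=0$ on $\mathcal E$. For small fixed $\tau>0$, the matrix $Y+\tau\xi$ is an array, and
$$\ell(M,Y+\tau\xi)=\ell(M,Y)+\frac\tau N\sum_{e\notin\mathcal E}\xi_e\,\sigma^{-1}(M_e).$$
Expanding the products in $t$ and using (4) gives
$$\langle c,t(Y+\tau\xi)-s\rangle=\frac\tau N\sum_{e\notin\mathcal E}\xi_eL_e+O(\tau^2)+o(1),$$
and $|t(Y+\tau\xi)-s|^2=O(\tau^2)+o(1)$. The implied constants do not depend on $m$. Insert these expressions into (6), let $m\to\infty$, divide by $\tau$, and let $\tau\to0$. We obtain
$$\frac1N\sum_{e\notin\mathcal E}|\sigma^{-1}(M_e)-L_e|\to0.$$

It follows that $N^{-1}\sum_{e\notin\mathcal E}\ell(M_e,Y_e)$ converges to the right side of (9). The terms with $e\in\mathcal E$ are nonpositive, which proves "$\le$" in (9).

For "$\ge$", replace $Y_e$ by $M_e$ on $\mathcal E$. Each affected term now lies in $[-\log2,0]$. The new array has densities tending to $s$, and its fit tends to the right side of (9). The definition of $\Psi$ proves the claim.

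By (8) and (9), the quantity
$$\Gamma(U)=\sum_{a,b}\alpha_a\alpha_b\operatorname{sp}(L_{ab}(U))$$
has the same value for all nonsingular $U$ with $t(U)=s$, whatever their number of blocks.

**Step 3: Adding a small block.** Fix one such $U$, with $q$ blocks. Choose a $d$-dimensional space $\mathcal Z$ of symmetric matrices on which the derivative of $B\mapsto t(\alpha,B)$ is invertible.

Given $f\in(0,1)^q$, add a block $0$ of weight $\varepsilon$, with $B_{00}=1/2$ and $B_{0b}=f_b$. Give the old blocks the weights $(1-\varepsilon)\alpha$ and the matrix $B+Z$, where $Z\in\mathcal Z$. The resulting densities are polynomial in $(\varepsilon,f,Z)$, and at $\varepsilon=0$ they do not depend on $f$.

The implicit function theorem gives a smooth $Z(\varepsilon)$ with $Z(0)=0$ that keeps the densities equal to $s$. The derivative $Z'(0)$ is a fixed linear map applied to $\partial_\varepsilon t$ at $\varepsilon=0$, $Z=0$. It is therefore polynomial in $f$. Call the resulting model $U_\varepsilon$. For small $\varepsilon>0$ it is nonsingular, so $\Gamma(U_\varepsilon)=\Gamma(U)$.

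Let $p_b(f)$ be the polynomial obtained by evaluating $L_{0b}$ at $\varepsilon=0$. Differentiating $\Gamma(U_\varepsilon)$ at zero gives
$$0=2\sum_{b=1}^q\alpha_b\operatorname{sp}(p_b(f))-2\Gamma(U)+\sum_{a,b=1}^q\alpha_a\alpha_b\,\sigma(L_{ab}(U))\,\frac{d}{d\varepsilon}L_{ab}(U_\varepsilon)\Big|_{\varepsilon=0}.$$
The last two terms are polynomial in $f$. By Lemma E.1, every $p_b$ is constant.

If $f$ is row $a$ of $B$, then (7) gives $p_b(f)=L_{ab}(U)$. Hence $L_{ab}(U)$ does not depend on $a$. By symmetry, all its entries equal one number $L$. Equation (9) becomes
$$\Psi(s)=\ell(\sigma(L),s_{\mathrm{edge}})\le-h(s_{\mathrm{edge}}).\qquad∎$$

## F Proof of Theorem 3.4

We take
$$H_k=\bigsqcup_{F\in\mathcal F_+}F[b],$$
where the integer $b=b(k)$ is fixed in Step 2.

Suppose the conclusion fails on a set of $z$ of positive measure. By Fubini's theorem we can fix $W=W_z$ with three properties:

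- It is not constant almost everywhere.
- It does not omit $H_k$.
- For every $m$, the array $(W(u_i,u_j))_{i\ne j}$ lies in $\mathcal M_m$ for almost all $u_1,\dots,u_m$.

We will find $s\in\mathcal O$ with $\Psi(s)>-h(s_{\mathrm{edge}})$, contradicting Proposition 3.6.

**Step 1: A lower bound on $\Psi$.** Let $\nu$ be a nonzero, finite, absolutely continuous measure on $[0,1]$, with normalization $\bar\nu$. Let $V:[0,1]^2\to[0,1]$ be symmetric and measurable, with $\ell(W,V)$ bounded. Define
$$y_F(\nu,V)=\int\prod_{ij\in E(F)}V(u_i,u_j)\,d\nu^{\otimes|F|}\quad(F\in\mathcal F_+),\qquad s_F(\nu,V)=\frac{y_F}{y_\bullet^{|F|}}\quad(F\in\mathcal F).$$
Sample $u_1,u_2,\dots$ independently from $\bar\nu$, and set $M_{ij}=W(u_i,u_j)$ and $X_{ij}=V(u_i,u_j)$ for $i\neq j$. By absolute continuity, $M\in\mathcal M_m$ almost surely. The law of large numbers for bounded U-statistics gives $t(X)\to s(\nu,V)$ and
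$$\Psi(s(\nu,V))\ge\lim_m\ell(M,X)=\iint\ell(W,V)\,d\bar\nu\,d\bar\nu.\tag{10}$$
By Lemma 3.1(ii), $s(\nu,V)$ lies in the closure of $\mathcal O$.

**Step 2: A full-dimensional family of perturbations.** Since $W$ does not omit $H_k$, there is $\delta\in(0,1/2)$ for which the following conditions define a set of positive measure:
$$W(u_i,u_j)\ge\delta\ \text{ on edges of }H_k,\qquad W(u_i,u_j)\le1-\delta\ \text{ on nonedges of }H_k.$$
Choose a density point of this set with distinct coordinates. It yields disjoint intervals $I_i$, $i\in V(H_k)$, such that the set fills at least a fraction $1-1/b$ of their product.

For $i\ne j$, define $V^*$ on $I_i\times I_j$ as follows. Set $V^*=1$ where $ij$ is an edge and $W\ge\delta$. Set $V^*=0$ where $ij$ is a nonedge and $W\le1-\delta$. At all other points of $[0,1]^2$, set $V^*=W$. Then $\ell(W,V^*)\ge\log\delta$.

For $F'\in\mathcal F_+$, let $\nu_{F'}$ put mass $1/b$ uniformly on each interval $I_i$ with $i\in F'[b]$. Consider the family
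$$V_\tau=(1-\tau)W+\tau V^*,\qquad\nu_{\tau,\theta}=(1-\tau)\,\mathrm{Leb}+\sum_{F'\in\mathcal F_+}\theta_{F'}\nu_{F'}.$$
The vector $y(\nu_{\tau,\theta},V_\tau)$ is polynomial in $(\tau,\theta)$. So is the determinant $D(\tau,\theta)$ of its Jacobian with respect to $\theta$.

To evaluate $D(1,\mathbf 1)$, compare $V^*$ with the function $V^\circ$ that equals $1$ on $I_i\times I_j$ for $ij\in E(H_k)$ and $0$ elsewhere. Since each $F$ is connected,
$$y_F(\nu_{1,\theta},V^\circ)=\sum_{F'}\theta_{F'}^{|F|}\hom(F,F').$$
The Jacobian of this map at $\theta=\mathbf 1$ is $(|F|\hom(F,F'))$. It is invertible by Lemma 3.1(i) and does not depend on $b$.

The total mass of $\nu_{1,\mathbf 1}$ depends only on $k$. Under $\nu_{1,\mathbf 1}^{\otimes2}$, the functions $V^*$ and $V^\circ$ differ on at most a fraction $2/b$ of the pairs. Of this, $1/b$ accounts for the squares $I_i\times I_i$ and $1/b$ for failures of the displayed conditions. The two Jacobians therefore differ entrywise by at most $C'/b$, where $C'$ depends only on $k$. Fix $b=b(k)$ so large that every such perturbation is invertible. Then $D(1,\mathbf 1)\ne0$, so $D$ is not the zero polynomial.

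**Step 3: The contradiction.** Let $(\tau,\theta)\to0$ through positive values. The right side of (10) tends to $-\iint h(W)$, and the edge density tends to $\iint W$. Since $W$ is nonconstant and $h$ is strictly concave,
$$-\iint h(W)>-h\Big(\iint W\Big).$$
Hence, for all sufficiently small positive $(\tau,\theta)$, the vector $s=s(\nu_{\tau,\theta},V_\tau)$ satisfies $\Psi(s)>-h(s_{\mathrm{edge}})$.

Among these parameters, choose a point where $D\ne0$. As $\theta$ varies near this point, $y$ covers an open set. The normalization $y\mapsto s$ is an open map on $\{y_\bullet>0\}$, so $s$ covers a nonempty open subset of $\mathbb R^d$. By Step 1 this set lies in the closure of $\mathcal O$, and so it meets $\mathcal O$. This contradicts Proposition 3.6. ∎
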